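# A short proof of the pointwise expansion of a spline estimator of prevalence from group testing data with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the pointwise expansion of the penalised spline estimator of conditional prevalence introduced by Delaigle, Huang and Lei (2020). Under their assumptions, which include a smooth prevalence, bounded group sizes, slowly varying knot spacings and a light penalty, we give a short proof based on textbook properties of B-splines, Bernstein's inequality and Lindeberg's theorem. It recovers their expansion at every interior point. At the two endpoints the bias has an additional term, which we identify and show cannot be dropped in general. The variance has the order that they state if and only if a nondegeneracy condition holds, as it does when the prevalence at the point is neither 0 nor 1.

**Keywords:** asymptotic normality, Bernoulli polynomial, boundary bias, monospline, pooled data.

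## 1 Introduction

In group testing (Dorfman, 1943), specimens from several individuals are combined and a single test is performed on the pool. Such data can be used to estimate nonparametrically the prevalence $p(x)$ of a disease given a covariate $X=x$ (Delaigle and Meister, 2011). Delaigle, Huang and Lei (2020), referred to below as DHL, treated the case where $X$ is sometimes missing, with a probability that depends on the unobserved disease status. Their main result, Theorem 1, expands the error of a penalised spline estimator into a bias involving a Bernoulli polynomial and an asymptotically normal term.

For non grouped data, spline bias and variance formulae were derived by Agarwal and Studden (1980) and Zhou et al. (1998). They were extended to penalised splines by Claeskens et al. (2009) and Xiao (2019), and to general partitioning estimators by Cattaneo et al. (2020). The usual argument starts from a spline whose approximation error is known to first order over the whole interval (Barrow and Smith, 1978), and then analyses bias and variance conditionally on the design. Schwarz and Krivobokova (2016) gave a Fourier analysis for equispaced knots and design, away from the boundary.

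We show that, at a given point, neither the global approximation theorem nor the conditional analysis is needed. The estimator is a weighted sum of local averages, with weights that decay geometrically. It can therefore be compared with an explicit spline that is accurate only near that point, and each local average needs only a bound on its expected size. The same bound handles the random design, the penalty and the estimated nuisance parameters. We use no lemma of DHL and no earlier result on spline bias. Their own proof is in an online supplement that we have not consulted, so our comparison is with the arguments just described.

Several of our ingredients are known. Geometric decay of the inverse of a band matrix is due to Demko (1977), and our short derivation is a form of the argument of Demko et al. (1984). Localising a spline projection and subtracting a Taylor polynomial is familiar in finite element analysis (Wahlbin, 1995; Yang and Zhang, 2026). Our comparison spline is built from the classical Bernoulli monospline, with its knots moved to those of the estimator. The term $A_\delta$ below is the analogue of the projection term isolated by Cattaneo et al. (2020).

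DHL state their theorem on a closed interval. We prove their expansion unchanged at all interior points, but it is false in general at the endpoints, where we prove a corrected version. Their claim about the exact order of the variance also needs a mild condition. We describe the model in section 2 and the estimator in section 3. In section 4 we state the theorem and give counterexamples showing that both amendments are needed. The proof is in the appendix.

## 2 Model and data

A sample of $n$ individuals is divided into $J$ groups of nonrandom sizes $n_1,\dots,n_J$. Individual $i$ of group $j$ has a status $Y_{i,j}\in\{0,1\}$, a covariate $X_{i,j}$ with density $f_X$, and an indicator $\Delta_{i,j}$ equal to 1 when the covariate is recorded. The triples $(\Delta_{i,j},X_{i,j},Y_{i,j})$ are i.i.d. copies of $(\Delta,X,Y)$, where
$$
\mathbb P(Y=1\mid X)=p(X),\qquad \mathbb P(\Delta=1\mid X,Y)=p_0(1-Y)+p_1Y
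$$
for constants $p_0$ and $p_1$. The data consist of the $\Delta_{i,j}$'s, the recorded covariates and the group outcomes $Z_j^*=\prod_{i=1}^{n_j}(1-Y_{i,j})$. We write
$$
q_0=\mathbb P(Y=0),\qquad \pi(y)=\mathbb P(\Delta=1\mid X=y)=p_0\{1-p(y)\}+p_1p(y).
$$
The goal is to estimate $p$ on a compact interval $[a,b]$.

## 3 Spline estimator

### 3.1 Reduction to a regression problem

Let $R_j=q_0^{1-n_j}Z_j^*$, $g=p_0(1-p)/\pi$ and $\sigma_j^2=g(q_0^{1-n_j}-g)$. Since individuals are independent, $\mathbb E(\Delta_{i,j}R_j\mid X_{i,j})=p_0\{1-p(X_{i,j})\}$. Together with $R_j^2=q_0^{1-n_j}R_j$, this gives
$$
\begin{aligned}
\mathbb E[\Delta_{i,j}\{R_j-g(X_{i,j})\}\mid X_{i,j}]&=0,\\
\mathbb E[\Delta_{i,j}\{R_j-g(X_{i,j})\}^2\mid X_{i,j}]&=(\pi\sigma_j^2)(X_{i,j}).
\end{aligned}\tag{3.1}
$$
Put $F(z,\theta)=(1-z)/\{1+(\theta-1)z\}$ and $\xi=\pi^2/(p_0p_1)$. As $1-g=p_1p/\pi$ and $1+(p_1/p_0-1)g=p_1/\pi$, we have
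$$
p=F(g,p_1/p_0),\qquad \frac{\partial F}{\partial z}(g,p_1/p_0)=-\xi.\tag{3.2}
$$

### 3.2 Definition of the estimator

Let $\widehat q_0$ be the maximum likelihood estimator of $q_0$ based on the $Z_j^*$'s. Any $\sqrt n$-consistent estimator would do, since we use no other property. Write $\sum_{i,j}$ for the sum over all individuals and $\bar\Delta=n^{-1}\sum_{i,j}\Delta_{i,j}$. For a small constant $c_0>0$, put
$$
\widehat p_0=\max\Big(\frac{\sum_{i,j}\Delta_{i,j}Z_j^*}{\sum_{i,j}Z_j^*},\,c_0\Big),\qquad
\widehat p_1=\max\Big(\frac{\bar\Delta-\widehat p_0\widehat q_0}{1-\widehat q_0},\,c_0\Big).
$$
Given weight functions $\varphi_j$, let $\omega_j=\varphi_j(q_0)/\sum_k n_k\varphi_k(q_0)$. Define $\widehat\omega_j$ and $\widehat R_j$ by substituting $\widehat q_0$ for $q_0$.

Take knots $t_{-d}=\dots=t_0=a<t_1<\dots<t_K<b=t_{K+1}=\dots=t_{K+d+1}$. For $0\le i\le K$, put $\delta_i=t_{i+1}-t_i$ and $I_i=[t_i,t_{i+1})$, except that $I_K$ includes $b$, and let $\delta=\max_i\delta_i$. The space $S_d(\boldsymbol t)$ consists of the functions in $C^{d-1}[a,b]$ that are polynomials of degree at most $d$ on each $I_i$. Its B-spline basis is $\boldsymbol N=(N_{-d},\dots,N_K)^\top$. Splines are taken to be zero outside $[a,b]$, and integrals without limits are over $[a,b]$.

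The estimator of DHL is $\widehat p_s=F(\widehat g_s,\widehat p_1/\widehat p_0)$, where $\widehat g_s$ minimises
$$
\sum_{i,j}\widehat\omega_j\Delta_{i,j}\{\widehat R_j-s(X_{i,j})\}^2+\frac\lambda n\int\{s^{(\ell)}\}^2\tag{3.3}
$$
over $s\in S_d(\boldsymbol t)$.

## 4 Asymptotic properties

We work under the following conditions.

**Assumption C**

(C1) $d$ and $\ell$ are fixed integers with $0<\ell<d$, and $p\in C^{d+1}[a,b]$.

(C2) On $[a,b]$, $f_X$ is continuous and positive, and $0<\pi<1$. Also, $\min(p_0,p_1)>c_0$.

(C3) $K\to\infty$ and $K\log K/n\to0$.

(C4) $\delta/\min_i\delta_i=O(1)$ and $\max_{0\le i<K}|\delta_{i+1}-\delta_i|=o(\delta)$.

(C5) The $n_j$'s are uniformly bounded and $0<q_0<1$.

(C6) Uniformly in $j$ and $n$, $\varphi_j(q_0)$ is bounded away from 0 and $\infty$, and $\varphi_j'$ is bounded on $(0,1)$.

(C7) $\lambda\ge0$, $\lambda K^{2\ell}/n=O(1)$ and $\lambda=o(K)$.

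These follow from Assumption A of DHL, which asks for more smoothness of $f_X$ and for $K(\log K)^2/n\to0$. We have made explicit that their small constant $c_0$ lies below $p_0$ and $p_1$. We also read their spacing condition with $i<K$, since it cannot hold at $i=K$, where $t_{K+2}-t_{K+1}=0$.

The Bernoulli polynomial $B_{d+1}$ is monic of degree $d+1$ and satisfies
$$
B_{d+1}(z+1)-B_{d+1}(z)=(d+1)z^d,\qquad \int_0^1B_{d+1}(z)\,dz=0.\tag{4.1}
$$
Let $w=\pi f_X$ and $\boldsymbol D=\int\boldsymbol N^{(\ell)}\boldsymbol N^{(\ell)\top}$, and define
$$
\boldsymbol H=\frac1\delta\int\boldsymbol N\boldsymbol N^\top w+\frac{\lambda}{n\delta}\boldsymbol D,\qquad
\kappa_x(y)=\frac1\delta\boldsymbol N^\top(x)\boldsymbol H^{-1}\boldsymbol N(y),
$$
$$
B_\delta(y)=\frac{g^{(d+1)}(y)}{(d+1)!}\,\delta_i^{d+1}B_{d+1}\Big(\frac{y-t_i}{\delta_i}\Big)\quad\text{for }y\in I_i,
$$
$$
V_{n,\delta}(x)=\sum_{j=1}^Jn_j\omega_j^2\int\kappa_x^2\sigma_j^2w,\qquad A_\delta(x)=\int\kappa_xB_\delta w.
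$$
Here $B_\delta$ is the function at (4.2) of DHL, extended to $b$ by continuity. Expanding $\kappa_x^2$ shows that $V_{n,\delta}$ is exactly the quantity at their (4.3).

**Theorem 1.** *Under Assumption C, for each fixed $x\in[a,b]$,*
$$
\widehat p_s(x)-p(x)=\{B_\delta(x)-A_\delta(x)\}\xi(x)+V_{n,\delta}^{1/2}(x)\xi(x)\Psi_{n,\delta}(x)+o_p(\delta^{d+1})+o_p\{(n\delta)^{-1/2}\},\tag{4.2}
$$
*where $\Psi_{n,\delta}(x)\xrightarrow{D}N(0,1)$. Moreover:*

*(i) $A_\delta(x)=O(\delta^{d+1})$. If $a<x<b$, or if $g^{(d+1)}(x)=0$, then $A_\delta(x)=o(\delta^{d+1})$.*

*(ii) If $d=2$ and $g'''(a)\ne0$, then $|A_\delta(a)|\asymp\delta^3$.*

*(iii) $V_{n,\delta}(x)=O\{(n\delta)^{-1}\}$, and $V_{n,\delta}(x)\asymp(n\delta)^{-1}$ if and only if $\liminf_n n^{-1}\sum_jn_j\sigma_j^2(x)>0$. This condition holds whenever $0<p(x)<1$.*

**Remark 1.** The expansion of DHL is (4.2) without $A_\delta$. By (i), it holds at every interior point. It also holds at an endpoint if $g^{(d+1)}$ vanishes there or if $n\delta^{2d+3}\to0$.

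**Remark 2.** In general their expansion fails at the endpoints. Let $X$ be uniform on $[a,b]=[0,1]$, $p(y)=(1+y^3)/4$ and $p_0=p_1=1/2$. Take $d=2$, $\ell=1$, $\lambda=1$, equispaced knots with $K\asymp n^{1/8}$, and any admissible groups and weights. Then $B_\delta(0)=0$ and $(n\delta)^{-1/2}=o(\delta^3)$, so their expansion would give $\widehat p_s(0)-p(0)=o_p(\delta^3)$. By (4.2) and (ii), this error is of exact order $\delta^3$.

**Remark 3.** DHL state $V_{n,\delta}(x)\asymp(n\delta)^{-1}$ without a condition. Their assumptions allow $p\equiv1$ on $[a,b]$ when $X$ has mass elsewhere, and then $V_{n,\delta}\equiv0$. Expansion (4.2) covers such degenerate cases too.

## Appendix: Proof of Theorem 1

### A.1 Preliminaries

Fix $x$, let $m$ be the index with $x\in I_m$, and put
$$
h=\delta_m,\qquad \gamma=g^{(d+1)}(x)/(d+1)!,\qquad \langle k\rangle=1+|k-m|.
$$
Positive constants $c$ and $C$ do not depend on $n$ or on any index, and $\|\cdot\|$ is the Euclidean or spectral norm. By (C1) and (C2), $g\in C^{d+1}[a,b]$, and $w$ is continuous and positive on $[a,b]$. By (C3), (C4) and (C6), $h\asymp\delta\asymp K^{-1}$, $n\delta\to\infty$, $\omega_j\asymp n^{-1}$, and $\delta_{m+r}/h\to1$ for each fixed integer $r$. Statements about $I_{m+r}$ or $N_{m+r}$ refer to those $n$ for which these exist.

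We use three standard facts about B-splines (de Boor, 2001, chapters IX–XI; DeVore and Lorentz, 1993, chapter 5). The second uses the bounded mesh ratio in (C4).

(B1) The $N_k$'s are nonnegative and sum to 1 on $[a,b]$, and $N_k$ vanishes outside $[t_k,t_{k+d+1}]$.

(B2) $|N_k^{(\ell)}|\le C\delta^{-\ell}$, and $c\delta\|\boldsymbol\beta\|^2\le\int(\boldsymbol\beta^\top\boldsymbol N)^2\le C\delta\|\boldsymbol\beta\|^2$ for all $\boldsymbol\beta$.

(B3) $N_k(y)$ is $t_{k+d+1}-t_k$ times the divided difference of $(\cdot-y)_+^d$ at $t_k,\dots,t_{k+d+1}$. It is thus unchanged by a common shift and rescaling of $y$ and the knots, and is continuous in these arguments when the knots are distinct.

The nuisance estimators satisfy
$$
\max_j|\widehat\omega_j/\omega_j-1|+\max_j|\widehat R_j-R_j|+|\widehat p_0-p_0|+|\widehat p_1-p_1|=O_p(n^{-1/2}).\tag{A.1}
$$
Indeed, the likelihood equation for $q_0$ is $\Lambda(q)=1$, where $\Lambda(q)=n^{-1}\sum_jn_j(1-Z_j^*)/(1-q^{n_j})$ is nondecreasing. By Chebyshev's inequality, $\Lambda(q_0)=1+O_p(n^{-1/2})$, and $\Lambda'\ge c$ near $q_0$ with probability tending to 1. Hence $\widehat q_0-q_0=O_p(n^{-1/2})$. The bounds for $\widehat\omega_j$ and $\widehat R_j$ follow from (C5) and (C6). Those for $\widehat p_0$ and $\widehat p_1$ follow from Chebyshev's inequality and (C2), because $\mathbb E(\Delta_{i,j}Z_j^*)=p_0\mathbb E(Z_j^*)$, $\mathbb E(Z_j^*)\ge c$ and $\mathbb E(\Delta)=p_0q_0+p_1(1-q_0)$.

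### A.2 Two lemmas

The first lemma shows that the estimator is local. Let
$$
\widehat{\boldsymbol H}=\frac1\delta\sum_{i,j}\widehat\omega_j\Delta_{i,j}\boldsymbol N(X_{i,j})\boldsymbol N^\top(X_{i,j})+\frac\lambda{n\delta}\boldsymbol D,
\qquad \boldsymbol v=\boldsymbol H^{-1}\boldsymbol N(x),\qquad \widehat{\boldsymbol v}=\widehat{\boldsymbol H}^{-1}\boldsymbol N(x).
$$

**Lemma 1.** *The eigenvalues of $\boldsymbol H$ lie in $[c,C]$, the matrix $\widehat{\boldsymbol H}$ is invertible with probability tending to 1, and $|v_k|\le C\rho^{|k-m|}$ for a constant $\rho<1$. If $\boldsymbol U$ is any random vector with $\mathbb E|U_k|\le C\alpha_n\langle k\rangle^{d+1}$ for all $k$, then*
$$
\sum_k|\widehat v_kU_k|=O_p(\alpha_n),\qquad(\widehat{\boldsymbol v}-\boldsymbol v)^\top\boldsymbol U=o_p(\alpha_n).
$$

*Proof.* The $(k,k')$ entries of $\boldsymbol H$ and $\widehat{\boldsymbol H}$ vanish when $|k-k'|>d$. The entries of $\boldsymbol H$ are bounded, by (B1), (B2) and (C7), so $\|\boldsymbol H\|\le C$. The lower eigenvalue bound follows from (B2), since $\boldsymbol D$ is positive semidefinite.

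Replace $\widehat\omega_j$ by $\omega_j$ in $\widehat{\boldsymbol H}$. Each entry then differs from that of $\boldsymbol H$ by a sum of independent centred variables, whose sizes and total variance are at most $C/(n\delta)$. By Bernstein's inequality, for fixed $\eta\in(0,1)$, the probability that one of these $O(K)$ sums exceeds $\eta$ in absolute value is at most $CK\exp(-c\eta^2n\delta)$. This tends to 0 by (C3). Using (A.1) and the band structure, we get $\|\widehat{\boldsymbol H}-\boldsymbol H\|=o_p(1)$.

Thus, with probability tending to 1, both matrices have their eigenvalues in a fixed interval $[c_1,C_1]$ with $0<c_1<C_1$. For either matrix $\boldsymbol M$,
$$
\boldsymbol M^{-1}\boldsymbol N(x)=C_1^{-1}\sum_{i\ge0}(\boldsymbol I-\boldsymbol M/C_1)^i\boldsymbol N(x).
$$
The $i$th term of the sum has norm at most $(1-c_1/C_1)^i$, and its $k$th entry vanishes if $|k-m|>(i+1)d$. Hence $|v_k|$ and $|\widehat v_k|$ are at most $C\rho^{2|k-m|}$, where $\rho^{2d}=1-c_1/C_1$.

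We also have $\|\widehat{\boldsymbol v}-\boldsymbol v\|\le C\|\widehat{\boldsymbol H}-\boldsymbol H\|$. The geometric mean of the two bounds gives
$$
|\widehat v_k-v_k|\le C\|\widehat{\boldsymbol H}-\boldsymbol H\|^{1/2}\rho^{|k-m|}.
$$
Both conclusions about $\boldsymbol U$ follow, because $\sum_k\rho^{|k-m|}|U_k|$ has expectation $O(\alpha_n)$. ∎

The second lemma provides the comparison spline. Its error may grow polynomially away from $x$, which Lemma 1 makes harmless.

**Lemma 2.** *There is a nonrandom $s\in S_d(\boldsymbol t)$ such that, with $e=g-s$:*

*(a) $e(x)=B_\delta(x)$, and $|s|+|s^{(\ell)}|\le C$ on $[a,b]$;*

*(b) $|e|\le C\delta^{d+1}\langle k\rangle^{d+1}$ on the support of $N_k$;*

*(c) $\sup_{I_{m+r}}|e-B_\delta|=o(\delta^{d+1})$ for each fixed $r$.*

*Proof.* Write $u=(y-t_m)/h$ and $\tau_i=(t_{m+i}-t_m)/h$. For $y\in I_{m+r}$, define
$$
\mu(y)=\begin{cases}B_{d+1}(u)-(d+1)\sum_{i=1}^r(u-\tau_i)^d,&r\ge0,\\[2pt]
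B_{d+1}(u)+(d+1)\sum_{i=r+1}^0(u-\tau_i)^d,&r<0.\end{cases}
$$
Adjacent pieces differ by a multiple of the $d$th power of the distance to their common knot, so $\mu\in C^{d-1}[a,b]$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $d+1$, and take
$$
s=P-\gamma h^{d+1}\mu,\qquad\text{so that}\qquad e=(g-P)+\gamma h^{d+1}\mu.
$$
The terms in $y^{d+1}$ cancel in $s$, so $s\in S_d(\boldsymbol t)$. Taking $r=0$ gives $e(x)=B_\delta(x)$.

On $I_{m+r}$ we have
$$
|g-P|\le C\{\delta(1+|r|)\}^{d+1},\qquad|\mu|\le C(1+|r|)^{d+1},\qquad|\mu^{(\ell)}|\le Ch^{-\ell}(1+|r|)^{d+1-\ell}.
$$
Since $\delta(1+|r|)\le C$, these bounds give (b) and the rest of (a).

Now fix $r$ and let $y=t_{m+r}+z\delta_{m+r}\in I_{m+r}$. Then $u=r+z+o(1)$, and $\tau_i=i+o(1)$ for the finitely many $i$ involved. With $i$ in place of $\tau_i$, the formula for $\mu$ telescopes to $B_{d+1}(u-r)$, by (4.1). Hence $\mu(y)=B_{d+1}(z)+o(1)$. Also $(g-P)(y)=o(\delta^{d+1})$, by Taylor's theorem. Directly from its definition,
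$$
B_\delta(t_{m+r}+z\delta_{m+r})=\gamma h^{d+1}B_{d+1}(z)+o(\delta^{d+1}).\tag{A.2}
$$
All these estimates are uniform in $z$, which proves (c). ∎

### A.3 Proof of (4.2)

**Step 1: the noise.** For bounded $\psi$ vanishing outside $[a,b]$, let
$$
L(\psi)=\sum_{i,j}\omega_j\Delta_{i,j}\{R_j-g(X_{i,j})\}\psi(X_{i,j}).
$$
By (3.1), $L(\psi)$ is centred and
$$
\operatorname{var}L(\psi)=\sum_jn_j\omega_j^2\int\psi^2\sigma_j^2w+O\Big\{n^{-1}\Big(\int|\psi|\Big)^2\Big\}.\tag{A.3}
$$
The remainder comes from the $O(n)$ pairs of distinct individuals who share a group. Their covariates are independent and $R_j-g$ is bounded, so each pair contributes at most $Cn^{-2}\{\mathbb E|\psi(X)|\}^2$.

**Step 2: linearisation.** Take $s$ from Lemma 2. The normal equations for (3.3) give $\widehat g_s(x)-s(x)=\widehat{\boldsymbol v}^\top\boldsymbol T$, where
$$
T_k=\frac1\delta\sum_{i,j}\widehat\omega_j\Delta_{i,j}\{\widehat R_j-s(X_{i,j})\}N_k(X_{i,j})-\frac\lambda{n\delta}\int s^{(\ell)}N_k^{(\ell)}.
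$$
Write $T_k=T_{1k}+T_{2k}+T_{3k}+T_{4k}$, with the following four terms.

- The noise is $T_{1k}=L(N_k/\delta)$. By (A.3), $\mathbb E|T_{1k}|\le C(n\delta)^{-1/2}$.

- The approximation term is $T_{2k}=\delta^{-1}\sum_{i,j}\omega_j\Delta_{i,j}(eN_k)(X_{i,j})$, a sum of independent variables with total mean $\delta^{-1}\int eN_kw$. By Lemma 2(b), this mean is at most $C\delta^{d+1}\langle k\rangle^{d+1}$ in absolute value. The standard deviation is at most $C(n\delta)^{-1/2}\delta^{d+1}\langle k\rangle^{d+1}$.

- The term $T_{3k}$ is the change caused by using $(\widehat\omega_j,\widehat R_j)$ instead of $(\omega_j,R_j)$. By (A.1) and Lemma 2(a), $|T_{3k}|\le O_p(n^{-1/2})\,(n\delta)^{-1}\sum_{i,j}N_k(X_{i,j})$. The $O_p$ factor does not depend on $k$, and the remaining factor has bounded expectation.

- The penalty is $T_{4k}$. By (B2), Lemma 2(a) and (C7), uniformly in $k$,
$$
|T_{4k}|\le C\lambda K^\ell/n=C(\lambda K^{2\ell}/n)^{1/2}(\lambda/n)^{1/2}=o\{(n\delta)^{-1/2}\}.
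$$

Put $\varepsilon_n=\delta^{d+1}+(n\delta)^{-1/2}$. By Lemma 1, the contributions of $T_{2k}-\mathbb ET_{2k}$, $T_{3k}$ and $T_{4k}$ to $\widehat{\boldsymbol v}^\top\boldsymbol T$ are $o_p(\varepsilon_n)$. Replacing $\widehat{\boldsymbol v}$ by $\boldsymbol v$ in the contributions of $T_{1k}$ and $\mathbb ET_{2k}$ also costs $o_p(\varepsilon_n)$. Since $\kappa_x=\boldsymbol v^\top\boldsymbol N/\delta$, we obtain
$$
\widehat g_s(x)-s(x)=L(\kappa_x)+\int\kappa_xew+o_p(\varepsilon_n).
$$
Next,
$$
\int\kappa_xew-A_\delta(x)=\sum_rv_{m+r}\,\delta^{-1}\int N_{m+r}(e-B_\delta)w.
$$
Each term is $o(\delta^{d+1})$ by Lemma 2(c), and is bounded by $C\delta^{d+1}\rho^{|r|}(1+|r|)^{d+1}$. By dominated convergence, the sum is $o(\delta^{d+1})$. As $s(x)=g(x)-B_\delta(x)$, it follows that
$$
\widehat g_s(x)-g(x)=A_\delta(x)-B_\delta(x)+L(\kappa_x)+o_p(\varepsilon_n).\tag{A.4}
$$

By Lemma 1, $|\kappa_x|\le C/\delta$ and $\int|\kappa_x|\le C$. Hence $A_\delta(x)=O(\delta^{d+1})$ and $V_{n,\delta}(x)=O\{(n\delta)^{-1}\}$, and by (A.3) the right side of (A.4) is $O_p(\varepsilon_n)$. The function $F$ is smooth near $(g(x),p_1/p_0)$, so (3.2) and (A.1) give
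$$
\widehat p_s(x)-p(x)=\xi(x)\{B_\delta(x)-A_\delta(x)-L(\kappa_x)\}+o_p(\varepsilon_n).\tag{A.5}
$$

**Step 3: normality.** Put $S_n=-(n\delta)^{1/2}L(\kappa_x)$ and $\nu_n=n\delta V_{n,\delta}(x)$. Then $S_n$ is a sum over groups of independent centred variables bounded by $C(n\delta)^{-1/2}$. By (A.3), $\operatorname{var}S_n=\nu_n+O(\delta)$.

For those $n$ with $\nu_n\ge\delta^{1/2}+(n\delta)^{-1/2}$, take $\Psi_{n,\delta}(x)=S_n/\nu_n^{1/2}$. Its variance tends to 1 and its summands are bounded by $C(n\delta)^{-1/4}$, so Lindeberg's theorem gives the $N(0,1)$ limit.

Along the remaining $n$, if there are infinitely many, $\nu_n\to0$ and $S_n=o_p(1)$. Any asymptotically standard normal statistic then serves as $\Psi_{n,\delta}(x)$. We take the standardised $\bar\Delta$, noting that $0<\mathbb E(\Delta)<1$ by (C2).

In both cases $-L(\kappa_x)=V_{n,\delta}^{1/2}(x)\Psi_{n,\delta}(x)+o_p\{(n\delta)^{-1/2}\}$. Substituting this in (A.5) proves (4.2). ∎

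### A.4 Proof of (i), (ii) and (iii)

The two upper bounds were obtained in Step 2. We have
$$
A_\delta(x)=\sum_kv_k\,\delta^{-1}\int N_kB_\delta w,
$$
where the $k$th term is bounded by $C\delta^{d+1}\rho^{|k-m|}$. By dominated convergence, it suffices to evaluate each term, up to $o(\delta^{d+1})$, with $k-m$ fixed. Integrating over each $I_i$ in the support of $N_k$, and using (A.2) and the continuity of $w$, gives
$$
\frac1\delta\int N_kB_\delta w=\gamma w(x)\frac{h^{d+2}}\delta\int_0^1B_{d+1}(z)\sum_{i=0}^KN_k(t_i+z\delta_i)\,dz+o(\delta^{d+1}).\tag{A.6}
$$

*Part (i).* The case $\gamma=0$ is immediate. If $a<x<b$, the knots of $N_k$ are eventually distinct, and their spacings divided by $h$ tend to 1. By (B3), the sum in (A.6) converges uniformly to $\sum_{i=0}^dN^\circ(z+i)$, where $N^\circ$ is the B-spline with knots $0,1,\dots,d+1$. This limit equals 1, because B-splines form a partition of unity. Since $\int_0^1B_{d+1}=0$, we get $A_\delta(x)=o(\delta^{d+1})$.

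*Part (ii).* Here $B_3(z)=z^3-3z^2/2+z/2$. Checking on $1$, $z$ and $z^2$ shows that $\int_0^1B_3Q=\{Q(0)-Q(1)\}/120$ for every quadratic $Q$. For $x=a$, the integral on the right of (A.6) therefore telescopes to $\{N_k(a)-N_k(b)\}/120$, and $N_k(b)=0$ for large $n$. Hence
$$
A_\delta(a)=\frac{\gamma w(a)h^4}{120\,\delta}\,\boldsymbol N^\top(a)\boldsymbol H^{-1}\boldsymbol N(a)+o(\delta^3).
$$
By (B1), $(d+1)^{-1}\le\|\boldsymbol N(y)\|^2\le1$ for all $y\in[a,b]$. By Lemma 1, the quadratic form is thus bounded away from 0 and $\infty$, which proves (ii).

*Part (iii).* The same bounds give $\|\boldsymbol v\|\asymp1$, so $\delta\int\kappa_x^2w\asymp1$ by (B2). Lemma 1 also gives
$$
\delta\int\kappa_x^2(y)|y-x|\,dy\le C\delta\sum_k|v_k|\langle k\rangle\le C\delta.
$$
The $\sigma_j^2$'s are uniformly Lipschitz and $\omega_j\asymp n^{-1}$. Therefore
$$
n\delta V_{n,\delta}(x)=c_n\,n^{-1}\sum_jn_j\sigma_j^2(x)+O(\delta),\qquad c\le c_n\le C,
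$$
which proves the equivalence. Finally, $\sigma_j^2(x)\ge g(x)\{1-g(x)\}$, and this is positive when $0<p(x)<1$. ∎
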